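# What a Stationary Optimum Saves: Gradient Complexity of Smooth Games with Measure-conditional Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Measure-conditional discriminators are designed so that one set of weights is optimal against every generator. We determine how many gradient queries this property saves in smooth games that are concave in the discriminator weights. Our bounds are worst-case over all dimensions and cover arbitrary randomized algorithms.

For a nonconvex generator objective, finding an $\epsilon$-critical point takes $\Theta(\epsilon^{-2})$ exact or $\Theta(\epsilon^{-4})$ noisy gradients, with matching bounds in every parameter. The saving is lost if the optimum is stationary only up to a large constant times $\epsilon^2$. In convex-concave games with exact gradients, the rate stays at $\Theta(\epsilon^{-1})$. If only the statistical distance is convex, the noisy rate is $\epsilon^{-4}$ up to logarithms, worse than the $O(\epsilon^{-2})$ of convex-concave games without stationarity.

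## 1. Introduction

In a generative adversarial network (GAN) [5], every generator update moves the optimum of the discriminator. Yang, Meng and Karniadakis [17] remove this motion by giving the generated distribution to the discriminator as an extra input. They argue that discriminator training then accumulates across iterations. They support this with a linear example and with experiments, and they ask whether replaying old generated distributions could help further.

Here we ask how much any algorithm can gain from a stationary optimum. Let $V$ be a smooth payoff that is concave in the discriminator weights, and let $\Phi$ be its maximum over those weights, also smooth. The table gives the optimal number of queries with all parameters other than $\epsilon$ fixed. The last column is our contribution.

| Generator side | Gradients | Bounded best responses | Bounded stationary optimum |
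|---|---|---|---|
| nonconvex | exact | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| nonconvex | noisy | $\epsilon^{-6}$ | $\epsilon^{-4}$ |
| $V$ convex | exact | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| only $\Phi$ convex | exact | not studied | $\epsilon^{-1}$, up to logarithms |
| only $\Phi$ convex | noisy | not studied | $\epsilon^{-4}$, up to logarithms |

Behind the first row is a square-root law. Beyond a constant number of queries per update, keeping the discriminator accurate for $T$ generator updates costs as much as $\sqrt T$ trainings from scratch. No algorithm, with or without replay, does better in the worst case.

The closest earlier work concerns games without a stationary optimum. For nonconvex-concave games the benchmark rates are $\epsilon^{-3}$ [14] and $\epsilon^{-6}$ [20], up to logarithms. Recent lower bounds for deterministic or zero-respecting algorithms appear in [12, 16, 18], and we do not claim these two exponents as new. For convex-concave games the rate is $\epsilon^{-1}$ [10, 11]. Those lower bounds allow a moving best response, so they do not apply to our class.

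We borrow several techniques. The lower bounds use chains of hidden coordinates, random rotations, soft projections and randomly revealed gradients [1, 3, 15], together with the interleaving of primal and dual chains [9, 19]. The upper bounds use inexact acceleration [4, 7], warm starts as in gradient sliding [8], and multilevel debiasing [2]. With one inner step, our accumulation bound is the usual one for realizable smooth online learning [13].

Section 2 sets up the problem and gives an example. Sections 3 and 4 state the nonconvex and convex results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2. Games with a Stationary Optimum

Let $\theta$ and $w$ be the unconstrained parameters of the generator and the discriminator. A *game* is a function $V(\theta,w)$ that is concave in $w$ and attains its maximum over $w$. Set

$$\Phi(\theta)=\max_w V(\theta,w),\qquad r(\theta,w)=\Phi(\theta)-V(\theta,w)\ge0 .$$

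Thus $\Phi$ plays the role of the statistical distance, and $r$ is the error of the discriminator. A *best response* to $\theta$ is a $w$ with $r(\theta,w)=0$. A *stationary optimum* is a single $w^*$ that is a best response to every $\theta$.

The game is *$L$-smooth* if $\nabla V$ and $\nabla\Phi$ are $L$-Lipschitz. With a stationary optimum, the second condition follows from the first. Since $r(\cdot,w)$ is nonnegative and $2L$-smooth,

$$|\nabla_\theta V(\theta,w)-\nabla\Phi(\theta)|^2\le 4L\,r(\theta,w).\tag{1}$$

A query at $(\theta,w)$ returns an unbiased estimate of $\nabla V$ with variance at most $\sigma^2$, using fresh randomness. If $\sigma=0$, it also returns the value of $V$. The *complexity* of a task is the least $N$ such that some randomized algorithm with at most $N$ queries succeeds with probability at least $2/3$, for every admissible game and oracle in every dimension. The letters $c,C$ and the symbols $O,\Theta$ refer to absolute constants.

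Every game with a stationary optimum and with $\Phi$ bounded below is a measure-conditional GAN. To see this, add a constant so that $\Phi>0$, and let

$$Q=\mathcal N(0,I),\qquad P_\theta=\mathcal N(m,I),\qquad m=\sqrt{2\Phi(\theta)}\,\frac{(\theta,1)}{|(\theta,1)|}.$$

The measure $P_\theta$ determines $\theta$. We may therefore define $D_w(x,P_\theta)=\langle m,x\rangle-|m|^2/2+\tau$, where $\tau\ge0$ solves $e^\tau-1-\tau=r(\theta,w)$. The variational KL objective used in [17] becomes

$$\mathbb E_{P_\theta}D_w-\mathbb E_Q e^{D_w}+1=V(\theta,w),$$

and $D_{w^*}$ is the true log density ratio.

### 2.1 A Stationary Optimum Can Hide the Gradient: An Illustrative Example

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(t)+\chi(1-t)=1$. Let $H(t)=\int_{-\infty}^t\chi$. Then $H$ is convex, nonnegative and nondecreasing, and

$$t-\tfrac12\le H(t)\le t_+,\qquad H(t)=t-\tfrac12\quad\text{for }t\ge1.$$

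Suppose the generator earns a reward $u(\theta)\in[0,1]$. Let $F\ge0$ be convex with $F(w^*)=0$, and consider

$$V(\theta,w)=-u(\theta)-H\big(F(w)-u(\theta)\big).\tag{2}$$

This is concave in $w$, its optimum $w^*$ is stationary, and $\Phi=-u$. However, while $F(w)\ge2$ we have $V=\frac12-F(w)$, which does not depend on $\theta$. The generator learns nothing until the discriminator has nearly minimized $F$. Our nonconvex lower bound places one such obstacle before each step of the generator.

### 2.2 How Discriminator Training Accumulates

At each generator $\theta_t$, run $k$ steps of accelerated ascent to obtain $w_t$. Start the next run from the auxiliary iterate of the accelerated method, rather than from $w_t$. With exact gradients, Lemma 2 below gives

$$\sum_t r(\theta_t,w_t)\le \frac{8L|w^*|^2}{k^2}\tag{3}$$

for any sequence of generators, however long. By (1), an average squared gradient error of $\epsilon^2$ over $T$ updates needs only $k$ of order $1+L|w^*|/(\epsilon\sqrt T)$.

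## 3. Complexity for Nonconvex Generators

**Theorem 3.1.** *Let $T=L\Delta/\epsilon^2\ge C$. Consider the $L$-smooth games such that $\Phi(0)-\inf\Phi\le\Delta$, every $\theta$ has a best response of norm at most $B$, and there is a stationary optimum of norm at most $S$. The complexity of finding $\theta$ with $|\nabla\Phi(\theta)|\le\epsilon$ is*

$$\Theta\left(TK\Big(1+\frac{K\sigma^2}{\epsilon^2}\Big)\right),\qquad K=1+\frac L\epsilon\min\Big\{B,\frac S{\sqrt T}\Big\}.\tag{4}$$

Stationarity therefore gains more than a constant factor only when $S\ll B\sqrt T$. If $B=S$, then (4) reads

$$\Theta\left(\frac{L\Delta+LS\sqrt{L\Delta}}{\epsilon^2}+\frac{\sigma^2(L\Delta+L^2S^2)}{\epsilon^4}\right).$$

This is attained with a discriminator/generator iteration ratio of order $1+S\sqrt{L/\Delta}$, which does not grow as $\epsilon\to0$. The lower bound allows queries at outdated generators, so a replay buffer cannot improve the order.

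A universal approximation theorem, such as Theorem 5.1 of [17], provides at best an approximate optimum. Call $\bar w$ *$\nu$-stationary* if $r(\theta,\bar w)\le\nu$ for all $\theta$. The tolerable error has a sharp threshold, up to constants.

**Theorem 3.2.** *In Theorem 3.1, replace the stationary optimum by a $\nu$-stationary point of norm at most $S$.*

*(a) If $\nu\le\epsilon^2/(48L)$, the complexity is still (4).*

*(b) If $\nu\ge C\epsilon^2/L$, the complexity is (4) with $K=1+LB/\epsilon$, even when $S=0$. This is also the complexity with no stationarity assumption.*

## 4. Complexity for Convex Statistical Distances

In this section the game is $L$-smooth, $\Phi$ has a minimizer of norm at most $R$, and there is a stationary optimum of norm at most $S$. We assume $\epsilon\le cL\min\{R,S\}^2$. The task is to find $\theta$ with $\Phi(\theta)-\min\Phi\le\epsilon$.

If $\Phi$ is convex and $w^*$ is known, acceleration solves this with $O(\epsilon^{-1/2})$ exact queries. Fitting the discriminator to one generator also takes $O(\epsilon^{-1/2})$ queries. One might hope that stationarity makes these costs add. The next theorem shows that they multiply.

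**Theorem 4.1.** *Under the assumptions of this section, if $V$ is convex in $\theta$ and $\sigma=0$, the complexity is $\Theta(LRS/\epsilon)$.*

For comparable $R$ and $S$, mirror-prox [10] attains this rate using only bounded best responses. In that case stationarity saves nothing.

When $P_\theta$ is affine in $\theta$, a vanilla discriminator gives a payoff that is affine in $\theta$. Conditioning on $P_\theta$ leaves the distance $\Phi$ convex, but it can destroy the convexity of $V(\cdot,w)$. This motivates our last class.

**Theorem 4.2.** *Under the assumptions of this section, suppose only that $\Phi$ is convex, and set*

$$N_0=\frac{LRS}{\epsilon}+\frac{\sigma^2L^2R^4S^2}{\epsilon^4}.$$

*The complexity lies between $cN_0$ and $CN_0\log^2(LR^2/\epsilon)$.*

Convex-concave games with bounded best responses need only $O(\epsilon^{-2})$ noisy queries [6]. As a worst-case guarantee, exchanging convexity of the payoff for stationarity is thus nearly neutral with exact gradients and polynomially worse with noise.

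## 5. Summary and Discussion

For smooth games that are concave in the discriminator weights, a stationary optimum improves the nonconvex rates by a power of $\epsilon$, provided it is accurate to order $\epsilon^2/L$. It does not improve the exact-gradient rate of convex-concave games.

These are black-box results in high dimension. They describe what follows from stationarity alone, and a particular architecture may allow more. Concavity holds, for instance, when only a linear output layer is trained under the KL objective, but it generally fails for a fully trained network. Nonsmooth distances and oracles that reuse a minibatch at several points are not covered. The logarithmic gap in Theorem 4.2 remains open.

## 6. Supplementary Material

### 6.1 Lemmas for the Upper Bounds

Let $a_t=t/(8L)$ and $A_t=t(t+1)/(16L)$. Given a closed convex set $X$, a starting point $x_0=z_0\in X$ and vectors $g_t$, define

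$$y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad z_t=\Pi_X(z_{t-1}-a_tg_t),\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t}.\tag{5}$$

The first lemma is the standard estimate of [4, 7].

**Lemma 1.** *Suppose affine functions $\ell_t$ satisfy $\ell_t(x)\le f(x)\le\ell_t(x)+\delta_t+L|x-y_t|^2$ for all $x$. Put $e_t=g_t-\nabla\ell_t$. Then for every $u\in X$,*

$$A_n(f(x_n)-f(u))\le\frac{|z_0-u|^2-|z_n-u|^2}2+\sum_{t\le n}\big(A_t\delta_t+a_t^2|e_t|^2+a_t\langle e_t,u-z_{t-1}\rangle\big).$$

*Proof.* We have $x_t-y_t=a_t(z_t-z_{t-1})/A_t$ and $La_t^2/A_t\le1/4$. Use the upper bound on $f$ at $x_t$ and the lower bound at $x_{t-1}$ and $u$. This gives

$$A_tf(x_t)\le A_{t-1}f(x_{t-1})+a_tf(u)+a_t\langle g_t-e_t,z_t-u\rangle+A_t\delta_t+\tfrac14|z_t-z_{t-1}|^2.$$

The projection inequality and Young's inequality give

$$2a_t\langle g_t,z_t-u\rangle\le|z_{t-1}-u|^2-|z_t-u|^2-|z_t-z_{t-1}|^2,$$

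$$a_t\langle e_t,z_{t-1}-z_t\rangle\le a_t^2|e_t|^2+\tfrac14|z_t-z_{t-1}|^2.$$

Combine these and sum over $t$. ∎

A *$(k,b)$-call* at $\theta$ from a state $z$ runs $k$ unconstrained steps of (5) on $f=r(\theta,\cdot)$ from $z_0=z$. Each gradient $\nabla f=-\nabla_wV$ at $y_t$ is estimated by averaging $b$ queries. The call returns $w=x_k$, the new state $z^+=z_k$, and the average $g$ of $b$ fresh estimates of $\nabla_\theta V(\theta,w)$. It uses $(k+1)b$ queries.

**Lemma 2.** *Fix $\bar w$ and let $\Gamma=|z-\bar w|^2-\mathbb E|z^+-\bar w|^2$. Then*

$$\mathbb E\,r(\theta,w)\le r(\theta,\bar w)+\frac{8L\Gamma}{k(k+1)}+\frac{k\sigma^2}{8Lb},$$

$$\mathbb E|g-\nabla\Phi(\theta)|^2\le4L\,r(\theta,\bar w)+\frac{32L^2\Gamma}{k(k+1)}+\frac{2k\sigma^2}b.$$

*Proof.* Apply Lemma 1 with $\ell_t$ the tangent of $f$ at $y_t$ and $\delta_t=0$. The inner products have mean zero, and $\sum_{t\le k}a_t^2/A_k=(2k+1)/(24L)\le k/(8L)$. This proves the first bound. The second follows from (1), since the final average adds variance at most $\sigma^2/b$. ∎

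If each call starts from the state left by the previous one, the terms $\Gamma$ telescope. Taking $\bar w=w^*$ and initial state $0$ proves (3).

### 6.2 A Lemma for the Lower Bounds

Assign each coordinate of $\zeta=(x,v)$ a *level* $1,2,\dots$. Call a coordinate *small* if its absolute value is below $\rho$. Let $U_l(\zeta)$ be the value of a function $U$ after all coordinates of level above $l$ are set to zero. We call $U$ a *$\rho$-chain* if, for each $l\ge0$,

$$U(\zeta)=U_{l+1}(\zeta)\quad\text{whenever all coordinates of level above $l$ are small.}$$

The set of such $\zeta$ is open, so the gradients also agree there. If level $l$ consists of one coordinate, put $\gamma_l=\rho+\sup|\partial_lU|$. Otherwise put $\gamma_l=\infty$.

Let $U$ be a $\rho$-chain with $C$-Lipschitz gradient, and let $\kappa\in\{0,1\}$. Suppose $V_0=U+\frac\kappa2|x|^2$ is a game with stationary optimum $v^*$. Denote its distance and error by $\Phi_0$ and $r_0$.

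For matrices $O_1,O_2$ with orthonormal columns in $\mathbb R^d$, define

$$V(\theta,w)=U\big(O_1^\top\pi(\theta),O_2^\top\pi(w)\big)+\tfrac\kappa2|\pi(\theta)|^2+\Lambda(\theta)-\Lambda(w),\tag{6}$$

$$\pi(z)=\big(1-\chi(|z|/M-1)\big)z,\qquad\Lambda(z)=C_1(|z|-M/2)_+^2.$$

**Lemma 3.** *There are absolute constants $C_1,L_0$ such that the following hold for all sufficiently large $M$. Write $x=O_1^\top\pi(\theta)$.*

*(a) $V$ is an $L_0$-smooth game with stationary optimum $O_2v^*$, and $r(\theta,O_2v)=r_0(x,v)$ for $|v|\le M/2$. If $V_0$ is convex in $x$, then $V$ is convex in $\theta$. If $\Phi_0$ is convex, so is $\Phi$.*

*(b) $\Phi(\theta)\ge\Phi_0(x)+\Lambda(\theta)$, with equality if $\kappa=0$. If $x^*$ minimizes $\Phi_0$ and $|x^*|\le M/2$, then $O_1x^*$ minimizes $\Phi$ with the same value.*

*(c) Fix a level $m$ and a noise level $\sigma$, and let $d$ be large enough. For every algorithm making $N<c\sum_{l\le m}(1+\sigma^2/\gamma_l^2)$ queries, there are $O_1,O_2$ and an admissible oracle such that, with probability at least $1/2$, the output has all $x$-coordinates of level at least $m$ small.*

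*Proof.* We have $|\pi|\le2M$ and $\|\nabla\pi\|\le C$, and $\nabla\pi$ is $(C/M)$-Lipschitz. If $M\ge|\nabla U(0)|$, then $|\nabla U|\le CM$ at all points used in (6). So the first two terms of (6) have a gradient with an absolute Lipschitz constant, which we take as $C_1$.

The function $\Lambda$ is convex and $2C_1$-smooth, and $\nabla^2\Lambda\succeq C_1I$ for $|z|\ge M$. Hence $\nabla V$ is $L_0$-Lipschitz with $L_0=3C_1$.

Along any line in $w$, the function $V$ is concave inside the ball $|w|\le M$, where $\pi$ is the identity. On each part outside the ball it is concave by the curvature of $\Lambda$. Since it is $C^1$, it is concave on the whole line. The same argument shows that $V(\cdot,w)$ is convex whenever $V_0(\cdot,O_2^\top\pi(w))$ is. Here we use that $|\theta|^2-|O_1^\top\theta|^2$ is convex.

If $M\ge2|v^*|$, the point $O_2v^*$ maximizes both terms of (6) that involve $w$. Therefore

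$$\Phi(\theta)=V(\theta,O_2v^*)=\Phi_0(x)+\tfrac\kappa2\big(|\pi(\theta)|^2-|x|^2\big)+\Lambda(\theta).$$

This gives (a) and (b).

*The oracle.* At $\zeta=(O_1^\top\pi(\theta),O_2^\top\pi(w))$, let $l$ be the highest level with a coordinate that is not small, or $0$ if there is none. If $l$ is the last level, use the exact gradient of $U$. Otherwise draw $\omega$ uniformly from $[0,1]$ and use the unbiased estimate

$$\nabla U_l(\zeta)+\frac{\mathbf 1[\omega\le p_{l+1}]}{p_{l+1}}\big(\nabla U_{l+1}(\zeta)-\nabla U_l(\zeta)\big).\tag{7}$$

The chain rule turns this into an estimate of $\nabla V$. The difference in (7) has norm at most $C\gamma_{l+1}$, because the coordinate of level $l+1$ is small and $\nabla U$ is Lipschitz. So the choice $p_l=\min\{1,C\gamma_l^2/\sigma^2\}$ gives variance at most $\sigma^2$. If $\sigma=0$, then $p_l=1$, and the value is computed from $U_{l+1}$.

*The rate of progress.* Let $\omega_t$ be the draw for query $t$. Define a counter by $l_0=0$ and $l_t=l_{t-1}+\mathbf 1[\omega_t\le p_{l_{t-1}+1}]$, stopped at the last level.

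The waiting time for level $l$ is below $1/(8p_l)$ with probability at most $1/8$. Give level $l$ the weight $1/p_l$, and put $\Sigma=\sum_{l\le m}1/p_l$. By Markov's inequality, with probability at least $3/4$ these fast levels have total weight at most $\Sigma/2$. In that case reaching level $m$ takes at least $\Sigma/16$ queries. Thus $l_N<m$ with probability at least $3/4$, for a suitable $c$.

*The rotations.* Choose $O_1,O_2$ independently and uniformly. Consider an auxiliary run in which query $t$ is answered with $l$ chosen only among the levels up to $l_{t-1}$. That answer uses only columns of level at most $l_t$.

Condition on all $\omega_t$ and on the algorithm's coins, and treat the output as query $N+1$. By induction, query $t$ depends only on the columns of level at most $l_{t-1}$. Given those, every other column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$, where $d_0=\dim\zeta$.

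By Chebyshev's inequality and a union bound, the probability that some query $t$ has a non-small coordinate of level above $l_{t-1}$ is at most

$$\frac{4M^2(N+1)d_0}{\rho^2(d-d_0)}.$$

This is at most $1/4$ for large $d$. Outside that event the auxiliary and true runs coincide. So (c) holds on average over the rotations, and hence for some fixed pair. ∎

We will rescale (6) to $(L\lambda^2/L_0)V(\theta/\lambda,w/\lambda)$, which is $L$-smooth. This multiplies lengths by $\lambda$, gradients and noise by $L\lambda/L_0$, and values by $L\lambda^2/L_0$.

### 6.3 Proof of Theorems 3.1 and 3.2

**Upper bound.** Start at $\theta_1=0$. Make a $(k,b)$-call at $\theta_t$ and set $\theta_{t+1}=\theta_t-g_t/L$. Smoothness gives

$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac{|\nabla\Phi(\theta_t)|^2}{2L}+\frac{|g_t-\nabla\Phi(\theta_t)|^2}{2L}.$$

Carry the state between calls, starting from $0$. Lemma 2 with a $\nu$-stationary $\bar w$ yields

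$$\frac1n\sum_{t\le n}\mathbb E|\nabla\Phi(\theta_t)|^2\le\frac{2L\Delta}n+4L\nu+\frac{32L^2S^2}{nk^2}+\frac{2k\sigma^2}b.$$

Alternatively, reset the state to $0$ before each call and let $\bar w$ be a best response to $\theta_t$. The two middle terms are then replaced by $32L^2B^2/k^2$. Use this variant when $B\le S/\sqrt T$, and for Theorem 3.2(b).

Take $n=\lceil24T\rceil$, $k=\lceil20K\rceil$ and $b=1+\lceil24k\sigma^2/\epsilon^2\rceil$. Each term is then at most $\epsilon^2/12$. By Markov's inequality, a uniformly chosen iterate succeeds with probability at least $2/3$. The cost $n(k+1)b$ has the stated order.

**The hard game.** For $g\in[0,1]$ and $v\in\mathbb R^k$, let

$$F(g,v)=H\Big(6g-1-\frac{v_1}{\sqrt k}\Big)+\frac1k\sum_{i<k}H\big(\sqrt k(v_i-v_{i+1})-1\big).\tag{8}$$

This function is convex and nonnegative. Its gradient and Hessian are bounded independently of $k$, and $|\partial_{v_i}F|\le2/\sqrt k$.

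For every $g$ we have $F(g,0)\le5$ and $F(g,v^\circ)=0$, where $v^\circ=5\sqrt k\,\mathbf 1$ has norm $5k$. Using $H(t)\ge t-\frac12$ and telescoping,

$$F(1,v)\ge3-v_k/\sqrt k.\tag{9}$$

Set $\rho=1/(4\sqrt k)$. Then $F(0,v)=0$ when all $v_i$ are small.

For $x\in\mathbb R^n$, put $x_0=3$ and $\phi(t)=1/(1+e^{-t})$. Define

$$u_j=\chi(x_{j-1}-2)\phi(x_j),\qquad\beta_j=\chi(x_j-1),$$

$$q_j=2\beta_{j-1}-1-2\sum_{i\ge j}\beta_i,\qquad g_j=\chi(q_j).$$

With $v^1,\dots,v^n\in\mathbb R^k$ and $\kappa=0$, the game is

$$U=\Phi_0(x)-\sum_{j=1}^nH\big(F(g_j,v^j)-u_j\big),\qquad\Phi_0(x)=\sum_{j=1}^n\big(H(-1-x_j)-u_j\big).$$

For $k=0$, use $U=\Phi_0$ and $\rho=1/4$.

*Optima.* The function $U$ is concave in $v$. The point $(v^\circ,\dots,v^\circ)$ is a stationary optimum of norm $5k\sqrt n$.

If $q_j>0$, then $\beta_{j-1}>1/2$ and $\sum_{i\ge j}\beta_i<1/2$. Hence at most one $q_j$ is positive. Putting $v^\circ$ in that block and zero elsewhere gives a best response of norm at most $5k$. For the same reason, $r_0(x,0)\le5$ for all $x$.

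*Smoothness.* If $q_j\le0$, the first two derivatives of $g_j$ vanish. If $q_j>0$, then $|\nabla q_j|^2\le C\sum_{i\ge j-1}\beta_i\le C$. Here we used $(\chi')^2\le C\chi$, which holds because $\chi\ge0$ and $\chi''$ is bounded. The Hessian of $q_j$ is diagonal and bounded.

Each $u_j$ involves two adjacent coordinates and has bounded derivatives. So along any line,

$$\sum_j\big(\dot g_j^2+|\ddot g_j|+\dot u_j^2+|\ddot u_j|\big)\le C|\dot x|^2.$$

The function $(g,u,v)\mapsto H(F(g,v)-u)$ has bounded gradient and Hessian. The chain rule now shows that $\nabla U$ is $C$-Lipschitz, that $|\partial_{x_j}U|\le C$, and that $|\partial_{v^j_i}U|\le2/\sqrt k$.

*Chain property.* Give each coordinate its own level, in the order

$$v^1_1,\dots,v^1_k,\ x_1,\ v^2_1,\dots,v^2_k,\ x_2,\ \dots,\ x_n.$$

Suppose all levels above $l$ are small, and level $l+1$ lies in block $(v^j,x_j)$. Then $\beta_i=0$ and $H(-1-x_i)=0$ for $i\ge j$. In particular, every $g_i$ depends only on $x_1,\dots,x_{j-1}$.

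The terms of blocks after $j$ vanish, and those of earlier blocks involve only levels up to $l$. It remains to consider

$$-u_j-H\big(F(g_j,v^j)-u_j\big).$$

If level $l+1$ is $x_j$, there is nothing to prove. If it is $v^j_s$, then $F$ does not depend on $v^j_{s+1},\dots,v^j_k$, because the relevant summands of (8) vanish.

The dependence on $x_j$ also disappears. If $x_{j-1}\le2$, then $u_j=0$. Otherwise $g_j=1$, so $F\ge2$ by (9), and $u_j$ cancels as in (2). Thus $U$ is a $\rho$-chain.

*Large gradient.* We have $\Phi_0(0)\le0$ and $\Phi_0\ge-n$. So the game (6) has initial gap at most $n$.

Suppose $x_n$ is small, and let $j$ be the first index with $x_j<3$. Considering separately $x_j\le-2$ and $x_j>-2$, we get

$$\partial_j\Phi_0(x)\le-\chi(-1-x_j)-\phi'(x_j)\le-\phi'(3)<-0.045.$$

We claim that $|\nabla\Phi(\theta)|>1/25$ in the game (6). We may assume $|\nabla\Phi(\theta)|\le1$. Since $|\nabla\Phi_0|\le C\sqrt n$, Lemma 3(b) gives $|\nabla\Lambda(\theta)|\le C\sqrt n$.

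For large $M$, this forces $|\theta|<M$ and $\nabla\Lambda(\theta)=\mu\theta$ with $0\le\mu\le10^{-3}$. The component of $\nabla\Phi$ along column $j$ of $O_1$ is then $\partial_j\Phi_0+\mu x_j<-0.042$, which proves the claim.

*Scaling.* Take

$$\lambda=\frac{25L_0\epsilon}L,\qquad n=\Big\lfloor\frac T{625L_0}\Big\rfloor,\qquad k=\Big\lfloor\frac{\min\{B,S/\sqrt n\}}{5\lambda}\Big\rfloor.$$

The rescaled game belongs to the class of Theorem 3.1, and any output with $x_n$ small fails. The noise level before rescaling is $\sigma_0=\sigma/(25\epsilon)$. By Lemma 3(c) with $m=n(k+1)$, the complexity is at least

$$c\big(n(k+1)+\sigma_0^2\,n(k^2+1)\big).$$

Since $n=\Theta(T)$ and $k+1=\Theta(K)$, this proves the lower bounds in Theorems 3.1 and 3.2(a).

For Theorem 3.2(b), take $k=\lfloor B/(5\lambda)\rfloor$ instead. The point $\bar w=0$ is $\nu$-stationary for every $\nu\ge3125L_0\epsilon^2/L$. ∎

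### 6.4 Proof of Theorem 4.1

**Upper bound.** Run (5) on $\Phi$ from $0$, without constraints. At $y_t$ make a $(k,1)$-call, carrying the state, and let $w_t,g_t$ be its outputs. Put $r_t=r(y_t,w_t)$.

Let $\ell_t$ be the tangent of $V(\cdot,w_t)$ at $y_t$, so that $e_t=0$. Convexity gives $\ell_t\le\Phi$. By smoothness and (1),

$$\Phi(x)\le\ell_t(x)+r_t+2\sqrt{Lr_t}\,|x-y_t|+\tfrac L2|x-y_t|^2\le\ell_t(x)+3r_t+L|x-y_t|^2.$$

Lemma 1 and (3) now give

$$\Phi(x_n)-\min\Phi\le\frac{8LR^2}{n^2}+\frac{24LS^2}{k^2}.$$

Choose $n=\lceil4R\sqrt{L/\epsilon}\rceil$ and $k=\lceil7S\sqrt{L/\epsilon}\rceil$. The cost is $O(LRS/\epsilon)$.

**The hard game.** The device (2) is not convex in the generator, so we need a different construction. We use the identity $-y_n=-y_1+\sum_{i<n}(y_i-y_{i+1})$ and let the discriminator switch on its terms one at a time.

Let $n$ be even and $a\ge2/n$. Set

$$Y=\{y\in\mathbb R^n:a\ge y_1\ge\dots\ge y_n\ge0\},\qquad s_i=y_i-y_{i+1},$$

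$$h(t)=H(\tfrac32-t),\qquad\psi(s)=s-H(s-1).$$

The function $h$ is convex, nonnegative and 1-Lipschitz. It equals $1-t$ for $t\le1/2$ and vanishes at $3/2$. The function $\psi$ is concave with $0\le\psi'\le1$. It equals $s$ for $s\le1$ and takes values in $[0,3/2]$ for $s\ge0$.

For $x\in\mathbb R^n$ and $v\in\mathbb R^{n-1}$, define $U(x,v)=\min_{y\in Y}E(y)$, where

$$E(y)=\tfrac12|y|^2-\langle x,y\rangle-y_n+\frac1{2n}\sum_{i\le n}y_i-\sum_{i<n}h(v_i)\psi(s_i).$$

Take $\kappa=1$, so that $V_0=U+\frac12|x|^2$.

*Convexity and smoothness.* The function $E+\frac12|x|^2$ is jointly convex in $(x,y)$, so $V_0$ is convex in $x$. It is concave in $v$ as a minimum of concave functions. Since $h(v_i)\psi(s_i)\ge0$ on $Y$, the point $v^*=\frac32\mathbf 1$ is a stationary optimum.

Changing $(x,v)$ to $(x',v')$ changes $\nabla_yE$ by at most $|x-x'|+2|v-v'|$. As $E$ is 1-strongly convex, its minimizer moves by at most the same amount. Danskin's theorem gives $\nabla_xU=-y$ and $\partial_{v_i}U=-h'(v_i)\psi(s_i)$ at the minimizer. Both $h'$ and $\psi|_{[0,\infty)}$ are bounded and Lipschitz, so $\nabla U$ is $C$-Lipschitz.

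*Chain property.* Give $x_i$ and $v_i$ level $i$, and let $\rho=1/(8n)$. Suppose all levels above $l$ are small. We may assume $l\le n-2$.

Let $y$ be the minimizer and let $j>l$. Multiplying $y_j,\dots,y_n$ by a common factor in $[0,1]$ preserves $Y$. The derivative of $E$ in that factor at $1$ is therefore nonpositive:

$$\begin{aligned}0&\ge\sum_{i\ge j}\Big(y_i^2+\big(\tfrac1{2n}-x_i\big)y_i\Big)-y_n-\sum_{j\le i<n}h(v_i)\psi'(s_i)s_i+h(v_{j-1})\psi'(s_{j-1})y_j\\&\ge y_j\Big(y_j+\tfrac1{2n}-1-2\rho+h(v_{j-1})\psi'(s_{j-1})\Big).\end{aligned}$$

The term with index $j-1$ is absent if $j=1$. We used $h(v_i)\le1+\rho$ for $i\ge j$, and $y_n+\sum_{j\le i<n}s_i=y_j$.

Taking $j=l+1$ gives $y_{l+1}\le1$, and hence $\psi'(s_{l+1})=1$. For $j=l+2$, the last bracket is then at least $\frac1{2n}-3\rho>0$. So $y_{l+2}=\dots=y_n=0$.

On that face of $Y$, the function $E$ involves no level above $l+1$. The same reasoning applies after those levels are set to zero. Thus $U$ is a $\rho$-chain.

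*Large gap.* We have

$$\Phi_0(x)=\min_{y\in Y}\Big(\tfrac12|x-y|^2-y_n+\frac1{2n}\sum_iy_i\Big).$$

The linear part is at least $-y_n/2$. Hence $\min\Phi_0=-a/2$, attained at $a\mathbf 1$. If $x_i$ is small for all $i>n/2$, then

$$\Phi_0(x)\ge\min_{t\ge0}\Big(\frac n4(t-\rho)_+^2-\frac t2\Big)=-\frac1{4n}-\frac\rho2>-\frac1{2n}\ge-\frac a4.$$

By Lemma 3(b), and Lemma 3(c) with $m=n/2$, reaching error $a/4$ requires at least $cn$ queries.

*Scaling.* Let $n$ be the largest even integer not exceeding $LRS/(6L_0\epsilon)$. Put $a=3R/(2S)$ and $\lambda=2S/(3\sqrt n)$. The assumption on $\epsilon$ ensures $n\ge2$ and $an\ge2$.

After rescaling, the minimizer has norm $R$ and the stationary optimum has norm $S$. The error $a/4$ becomes $LRS/(6L_0n)\ge\epsilon$. ∎

### 6.5 Proof of Theorem 4.2

**Lower bound.** Fix a smooth compactly supported $u:\mathbb R\to[0,1]$ with $u(x)=\frac12+x$ for $|x|\le\frac14$. For $a\ge2$, $x\in\mathbb R$ and $v\in\mathbb R^k$, let $\kappa=0$ and

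$$U(x,v)=H(a-x)-H\big(F(1,v)-u(x)\big),$$

with $F$ from (8). This is a $C$-smooth game with stationary optimum $v^\circ$. Its distance $\Phi_0(x)=H(a-x)$ is convex and vanishes at $a$.

Order the coordinates as $v_1,\dots,v_k,x$, and set $\rho=1/(4\sqrt k)$. If $v_k$ and $x$ are small, (9) gives $U=a+\frac12-F(1,v)$. So $U$ is a $\rho$-chain, with $\gamma_l\le3/\sqrt k$ for $l\le k$. A small $x$ has $\Phi_0(x)>a/2$.

Take $\lambda=2L_0\epsilon/(LR)$, $a=R/\lambda$ and $k=\lfloor S/(5\lambda)\rfloor$. The assumption on $\epsilon$ gives $a\ge2$ and $k=\Theta(LRS/\epsilon)$. The error $a/2$ rescales to $\epsilon$, and the noise level before rescaling is $\sigma_0=\sigma R/(2\epsilon)$. Lemma 3 with $m=k+1$ gives the lower bound $c(k+k^2\sigma_0^2)$, which has order $N_0$.

**Upper bound.** Set

$$n=\Big\lceil\sqrt{120LR^2/\epsilon}\Big\rceil,\qquad J=\lceil\log_2n\rceil,\qquad\eta=\frac{L\epsilon}{48J},$$

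$$k=\Big\lceil\frac{8LS}{\sqrt\eta}\Big\rceil,\qquad b_j=1+\Big\lceil\frac{4^{j+1}nk\sigma^2}\eta\Big\rceil.$$

Run $n$ steps of (5) on $\Phi$ from $0$, with $X$ the ball of radius $R$. Keep $J+1$ separate discriminator states, numbered $0,\dots,J$ and all starting at $0$.

At step $t$, let $g_t^j$ be the gradient that a $(2^jk,b_j)$-call at $y_t$ would return from state $j$. Independently of these calls, draw independent $\xi_{t,j}\sim\mathrm{Bernoulli}(2^{-j})$, and use

$$g_t=g_t^0+\sum_{j=1}^J2^j\xi_{t,j}\big(g_t^j-g_t^{j-1}\big).$$

Only the calls with a nonzero term in this formula are executed. State $j$ is updated only when $\xi_{t,j}=1$.

Put $e_t^j=g_t^j-\nabla\Phi(y_t)$. Take $\bar w=w^*$ in Lemma 2. At each step, the expected decrease in the squared distance from state $j$ to $w^*$ is $2^{-j}\Gamma$. So the expectations of these quantities $\Gamma$ sum to at most $2^jS^2$, and

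$$\sum_t\mathbb E|e_t^j|^2\le\frac{32L^2S^2}{2^jk^2}+\frac{2^{j+1}nk\sigma^2}{b_j}\le2^{-j}\eta.$$

Given the past and all the $g_t^j$, the error $e_t=g_t-\nabla\Phi(y_t)$ has mean $e_t^J$. Its variance is at most $\sum_{j\ge1}2^j|e_t^j-e_t^{j-1}|^2$. Therefore

$$\sum_t\mathbb E|e_t|^2\le7J\eta,\qquad\sum_t\mathbb E|e_t^J|\le\sqrt{n2^{-J}\eta}\le\sqrt\eta.$$

Apply Lemma 1 with the tangents of $\Phi$ and with $u$ a minimizer in $X$. Since $a_t^2/A_n\le1/(4L)$, $a_t/A_n\le2/n$ and $|u-z_{t-1}|\le2R$, we obtain

$$\mathbb E\,\Phi(x_n)-\min\Phi\le\frac{8LR^2}{n^2}+\frac{7J\eta}{4L}+\frac{4R\sqrt\eta}n\le\frac{10LR^2}{n^2}+\frac{4J\eta}L\le\frac\epsilon6.$$

Call $j$ is executed with probability at most $2^{1-j}$. Using $4^J\le4n^2$, the expected number of queries is at most

$$4nk\sum_{j=0}^Jb_j=O\Big(nkJ+\frac{n^4k^2\sigma^2}\eta\Big)=O(J^2N_0).$$

Stop the algorithm if it exceeds six times this bound. By Markov's inequality, this event and the event that the error exceeds $\epsilon$ each have probability at most $1/6$. The algorithm therefore succeeds with probability at least $2/3$. ∎
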